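# A Short Proof of the Network Performance Bound for Stochastic Sub-Gradient Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ying and Sayed [1] showed that stochastic sub-gradient diffusion with constant step-sizes brings the aggregate excess risk of a network down to $O(\mu)$ at an exponential rate. Their proof separates the network into its centroid and the deviations from it, and combines three recursions. We prove the theorem from one scalar recursion, using no mixing property of the network. The risk in the theorem is evaluated at each agent's own iterate, so it suffices to add the single-agent inequalities with Perron weights and apply Jensen's inequality to the combination step. The resulting bound has explicit constants and holds from the first iteration. Short supplements cover the tightest reading of the original constants, the smoothed iterates, and agreement among the agents.

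## I. Introduction and Review of [1]

We begin with the setting of [1], in which $N$ agents seek

$$
w^\star=\arg\min_{w\in\mathbb R^M}\sum_{k=1}^N q_kJ_k(w),\qquad q_k>0,\quad \sum_{k=1}^N q_k=1. \tag{1}
$$

The risks $J_k:\mathbb R^M\to\mathbb R$ are convex and need not be differentiable. Agent $k$ holds an iterate $\boldsymbol w_{k,i}$ at time $i$, and observes a noisy version $\widehat g_k$ of a fixed measurable selection $g_k(w)\in\partial J_k(w)$.

### A. Data Model and Assumptions

The assumptions are those of [1]. The first two are required for all $w_1,w_2$ and all $g\in\partial J_k(w_2)$.

1. Each risk is strongly convex, with $\eta_k>0$:
$$
J_k(w_1)\ge J_k(w_2)+g^{\mathsf T}(w_1-w_2)+\frac{\eta_k}{2}\|w_1-w_2\|^2. \tag{2}
$$

2. The sub-gradients are affine-Lipschitz:
$$
\|g_k(w_1)-g\|^2\le e_k^2\|w_1-w_2\|^2+f_k^2. \tag{3}
$$

3. Given the history $\mathcal F_i$ of all iterates up to time $i$, the noise $\boldsymbol s_{k,i+1}=\widehat g_k(\boldsymbol w_{k,i})-g_k(\boldsymbol w_{k,i})$ satisfies
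$$
\mathbb E[\boldsymbol s_{k,i+1}\mid\mathcal F_i]=0,\qquad
\mathbb E[\|\boldsymbol s_{k,i+1}\|^2\mid\mathcal F_i]\le\beta_k^2\|\boldsymbol w_{k,i}-w^\star\|^2+\sigma_k^2. \tag{4}
$$

The sub-differential of a sum of finite convex functions is the sum of their sub-differentials [10, Thm. 23.8]. We can therefore fix $g_k^\star\in\partial J_k(w^\star)$, written $g_k'(w^\star)$ in [1], with

$$
\sum_k q_kg_k^\star=0. \tag{5}
$$

Condition (2) gives $\|g_k(w)-g_k^\star\|\ge\eta_k\|w-w^\star\|$. Letting $\|w\|\to\infty$ in (3) shows that $e_k^2\ge\eta_k^2>0$.

### B. Interpretation of the Earlier Argument

The proof in [1] changes coordinates by a Jordan decomposition of the combination matrix. It then has three stages:

1. An induction bounds the second moments of the iterates uniformly in time.
2. A recursion in the Jordan coordinates uses that bound to show that each agent is eventually within $h\mu$ of the centroid in root-mean-square, for some constant $h$.
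3. A recursion for the centroid uses this agreement to bound the risk.

Agreement is needed in the third stage because the error is measured at the centroid, while the sub-gradients are evaluated at the local iterates.

### C. This Work

We measure the error at the local iterates too. The mismatch then disappears, together with the change of coordinates and the first two stages. What remains is the single-agent calculation of [2] and one application of Jensen's inequality. Appendix A contains the whole argument.

The ingredients are known. The closest calculation is that of Ram, Nedić and Veeravalli [3, Eq. (4.7)], who sum local squared distances under doubly-stochastic weights. They then pass to the network average, using bounded sub-gradients and a disagreement estimate. Quadratic functions weighted by a stationary vector are standard in the study of averaging [4], [5]. For smooth risks, the stacked error gives mean-square boundedness in [6], and non-expansiveness of the combination step gives a contraction in [7].

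Wu, Yin and Dai [8] recently used the stacked error for non-smooth risks with linearly growing sub-gradients, symmetric weights and decaying step-sizes. They bound a different quantity, the global risk at the last iterate, and their recursion retains a disagreement term and the spectral gap.

Our contribution is the observation that the theorem of [1] needs neither of these. The Perron weights make the combination step non-expansive, and the step-size rule of [1] turns them into exactly the weights $q_k$ of the risk.

*Notation:* Random quantities are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\widetilde{\boldsymbol w}_{k,i}=\boldsymbol w_{k,i}-w^\star$. Sums over $k$ and $\ell$ run from $1$ to $N$.

## II. Problem Formulation

### A. Network Model

Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. As in [1], the matrix $A=[a_{\ell k}]$ is primitive. By the Perron–Frobenius theorem [11, Ch. 8], there is a vector $p$ with

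$$
Ap=p,\qquad p_k>0,\qquad \sum_kp_k=1, \tag{6}
$$

and $[A^j]_{\ell k}\to p_\ell$ geometrically as $j\to\infty$. This convergence is used only for Corollary 2.

### B. Diffusion Strategy

Starting from any iterates with finite second moments, the agents adapt and then combine:

$$
\boldsymbol\psi_{k,i+1}=\boldsymbol w_{k,i}-\mu_k\widehat g_k(\boldsymbol w_{k,i}),\qquad
\boldsymbol w_{k,i+1}=\sum_\ell a_{\ell k}\boldsymbol\psi_{\ell,i+1}. \tag{7}
$$

The step-sizes in [1] are $\mu_k=r_k\mu_o$, where $r_k=q_k/p_k$ and $\mu_o>0$. Thus

$$
p_k\mu_k=\mu_oq_k. \tag{8}
$$

## III. Network Performance

The pocket iterate $\boldsymbol w_{k,i}^{\rm best}$ is the one among $\boldsymbol w_{k,1},\dots,\boldsymbol w_{k,i}$ with the least mean risk $\mathbb EJ_k$. The quantity to be bounded is

$$
P_i=\sum_kq_k\big(\mathbb EJ_k(\boldsymbol w^{\rm best}_{k,i})-J_k(w^\star)\big). \tag{9}
$$

We also write

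$$
\Delta_i=\sum_kq_k\big(\mathbb EJ_k(\boldsymbol w_{k,i})-J_k(w^\star)\big),\qquad
V_i=\sum_kp_k\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^2. \tag{10}
$$

The rate, the steady-state constant and the step-size condition of [1, Thm. 1] depend on a parameter $h\ge0$:

$$
\alpha=\max_k\Big\{1-\mu_k\big(\eta_k-\mu_o\beta_k^2-\mu_o(1+2h)e_k^2\big)\Big\}, \tag{11}
$$

$$
\tau^2=\sum_kq_k\Big(f_k^2+\sigma_k^2+2h\big[f_k^2+\|g_k^\star\|^2+\tfrac12\big]\Big), \tag{12}
$$

$$
\mu_k<\min\left\{\frac1{\eta_k},\ \frac{\eta_kq_k}{p_k\beta_k^2+(1+2h)p_ke_k^2}\right\}\quad\text{for all }k. \tag{13}
$$

Under (13), each term in the maximum (11) lies in $(0,1)$, so $\alpha\in(0,1)$.

The statement in [1] leaves $h$ and a prefactor $\xi$ unspecified. Its proof takes $h$ to be what we call a *disagreement constant*: for some $I_o\ge1$,

$$
\mathbb E\|\boldsymbol w_{k,i}-\boldsymbol w_{c,i}\|^2\le h^2\mu_o^2\quad\text{for all }k\text{ and }i\ge I_o,
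\qquad \boldsymbol w_{c,i}=\sum_\ell p_\ell\boldsymbol w_{\ell,i}. \tag{14}
$$

Part (a) below proves the theorem with explicit $h$ and $\xi$. Part (b) shows that every disagreement constant, however small, may be used instead. To state them, let

$$
\begin{aligned}
u_k&=2e_k^2+\beta_k^2, & \alpha_0&=\max_k\{1-\mu_k\eta_k+\mu_k^2u_k\},\\
v_k&=2f_k^2+2\|g_k^\star\|^2+\sigma_k^2,\qquad & D&=\sum_kq_kr_kv_k,
\end{aligned} \tag{15}
$$

$$
h_0=\max\Big\{3D,\ \max_k\frac{r_ku_k}{e_k^2}\Big\}. \tag{16}
$$

The number $h_0$ depends neither on $\mu_o$ nor on the initial iterates.

**Theorem 1 (Network performance).** *Assume (2)–(4), and let the step-sizes satisfy (8) and (13).*

*(a) If $h\ge h_0$, then with $\xi=2/\min_k\mu_k$ and for every $i\ge1$,*

$$
P_i\le\xi\,\alpha^i\sum_kq_k\mathbb E\|\boldsymbol w_{k,0}-w^\star\|^2+\frac{\mu_o}{2}\tau^2. \tag{17}
$$

*(b) If instead $h$ satisfies (14), then*

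$$
P_i\le\frac{V_{I_o}}{2\mu_o}\,\alpha^{i-I_o+1}+\frac{\mu_o}{2}\tau^2,\qquad i\ge I_o. \tag{18}
$$

*Consequently, if $V_0>0$, there is a finite $\xi$ for which (17) holds at every $i\ge1$.*

*Proof:* See Appendix A for (a) and Appendix B for (b). ∎

The proviso $V_0>0$ in (b) excludes only the case in which all agents start exactly at $w^\star$. Example 2 shows that it cannot be removed. Part (a) has no such exception.

The same recursions control the smoothed iterates of [1]. For $\theta\in(0,1)$, set

$$
S_L=\sum_{j=0}^L\theta^{L-j},\qquad \bar{\boldsymbol w}_{k,L}=\frac1{S_L}\sum_{j=0}^L\theta^{L-j}\boldsymbol w_{k,j}.
$$

**Corollary 1 (Weighted iterates).** *Assume (2)–(4) and (8). If $\theta\ge\alpha_0$, then*

$$
\sum_kq_k\big(\mathbb EJ_k(\bar{\boldsymbol w}_{k,L})-J_k(w^\star)\big)\le\frac{\theta^{L+1}V_0}{2\mu_oS_L}+\frac{\mu_o}{2}D. \tag{19}
$$

*In either case of Theorem 1, and for any $\theta\in[\alpha,1)$, the left side is at most $\mu_o\tau^2/2+O(\theta^L)$.*

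*Proof:* See Appendix C. ∎

Agreement, which is an input to the proof in [1], is a consequence of ours.

**Corollary 2 (Agreement).** *Assume (2)–(4) and (8). There is a number $h_1$, independent of $\mu_o$, such that every $h>h_1$ satisfies (14) whenever $\mu_ku_k\le\eta_k/2$ for all $k$.*

*Proof:* See Appendix D. ∎

The step-size requirement here follows from (13) when $h\ge h_0$. Hence, under (13), any $h>\max\{h_0,h_1\}$ gives both (14) and (17).

### A. Interpretation of Results

Part (a) uses only the left-stochasticity of $A$ and relation (6). It therefore also holds for periodic networks and for noise that is correlated across agents. It even holds for $A=I$.

The last case explains why the proof can be short. The criterion (9) lets each agent evaluate its own risk at its own iterate, so a small value does not by itself certify cooperation. The mixing speed of the network matters for agreement, and it enters through $h_1$.

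The threshold $h_0$ is not optimized. Its role is to convert the natural constants $\alpha_0$ and $D$ into the form (11)–(12).

## IV. Examples

**Example 1 (Equal step-sizes).** Let $q=p$, so that $\mu_k=\mu_o$. For $h=1$ we have $\alpha_0\le\alpha$ and $D\le\tau^2$. By (19), the bound of [1] for the weighted iterates then holds with $h=1$ on every network, however slowly it mixes. □

**Example 2 (The proviso in part (b)).** Take $M=1$, $N=2$, no noise, and

$$
J_1(w)=\tfrac12w^2+\max\{w,0\},\qquad J_2(w)=\tfrac12w^2,\qquad
A=\begin{bmatrix}1/2&1/198\\1/2&197/198\end{bmatrix}.
$$

Choose $g_1(0)=1$, $q=(1/2,1/2)$ and $\mu_o=1/100$. Then $p=(1/100,99/100)$, $\mu_1=1/2$, $\mu_2=1/198$ and $w^\star=g_1^\star=g_2^\star=0$. The assumptions hold with $\eta_1=\eta_2=e_2^2=1$, $e_1^2=f_1^2=2$ and $f_2=0$.

Start both agents at zero. Their first iterates are $-1/4$ and $-1/396$, after which they remain negative and decay geometrically to zero. Hence $h=1/3$ satisfies (14), and it also satisfies (13).

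For this $h$ we have $\tau^2=2$, so the right side of (17) equals $1/100$ for every $\xi$. However, $P_1\ge\frac12J_1(-1/4)=1/64$. □

## V. Conclusion

The performance theorem of [1] follows by adding single-agent inequalities with Perron weights. No estimate of disagreement is needed to obtain the exponential rate and the $O(\mu_o)$ excess risk. The same recursion also yields the bound for the smoothed iterates and the stability needed for agreement.

## Appendix A: Proof of Theorem 1(a)

Fix $i\ge0$, and abbreviate $\boldsymbol g_k=g_k(\boldsymbol w_{k,i})$, $\widehat{\boldsymbol g}_k=\widehat g_k(\boldsymbol w_{k,i})$ and $m_k=\mathbb E\|\widetilde{\boldsymbol w}_{k,i}\|^2$. Since the noise has zero conditional mean, (2)–(4) give

$$
2\,\mathbb E\,\widehat{\boldsymbol g}_k^{\mathsf T}\widetilde{\boldsymbol w}_{k,i}\ge2\big(\mathbb EJ_k(\boldsymbol w_{k,i})-J_k(w^\star)\big)+\eta_km_k, \tag{20}
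$$

$$
\mathbb E\|\widehat{\boldsymbol g}_k\|^2\le2\mathbb E\|\boldsymbol g_k-g_k^\star\|^2+2\|g_k^\star\|^2+\beta_k^2m_k+\sigma_k^2\le u_km_k+v_k. \tag{21}
$$

These bounds also show, by induction on $i$, that the expectations involved are finite.

*The recursion.* Jensen's inequality and $Ap=p$ give

$$
V_{i+1}\le\sum_kp_k\sum_\ell a_{\ell k}\mathbb E\|\boldsymbol\psi_{\ell,i+1}-w^\star\|^2
=\sum_\ell p_\ell\,\mathbb E\|\widetilde{\boldsymbol w}_{\ell,i}-\mu_\ell\widehat{\boldsymbol g}_\ell\|^2. \tag{22}
$$

Expand the square, and insert (20), (21) and $p_\ell\mu_\ell=\mu_oq_\ell$. For every $\mu_o>0$, the result is

$$
\boxed{\,V_{i+1}\le\alpha_0V_i-2\mu_o\Delta_i+\mu_o^2D.\,} \tag{23}
$$

*The pocket.* Since $h\ge h_0$, we have $\mu_ku_k\le\mu_ohe_k^2$, and so $\alpha_0\le\alpha<1$. We claim that, for $i\ge1$,

$$
2\mu_oP_i-\mu_o^2D\le\alpha^iV_1. \tag{24}
$$

We may assume that the left side is positive. Because $\Delta_j\ge P_i$ for $1\le j\le i$, recursion (23) then gives $V_{j+1}\le\alpha V_j$ for these $j$. One more use of (23), with $V_{i+1}\ge0$, bounds the left side by $\alpha V_i\le\alpha^iV_1$.

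*The first step.* From $\alpha_0<1$ and (13) we get $\mu_k^2u_k<\mu_k\eta_k<1$. Applying $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ and (21) to (22) at time zero therefore gives $V_1\le4V_0+2\mu_o^2D$. By (24),

$$
P_i\le\frac{2\alpha^iV_0}{\mu_o}+\frac{3\mu_oD}{2}.
$$

This implies (17), because $2p_k/\mu_o=2q_k/\mu_k\le\xi q_k$ and $3D\le h\le\tau^2$. ∎

## Appendix B: Proof of Theorem 1(b)

Hypothesis (14) concerns the centroid, so here we use the centroid expansion of [1], whose treatment of the cross term comes from [9]. No change of basis is needed for it.

Let $b_i=\mathbb E\|\boldsymbol w_{c,i}-w^\star\|^2$, so that $b_i\le V_i$ by Jensen's inequality. Relations (6)–(8) give $\boldsymbol w_{c,i+1}=\boldsymbol w_{c,i}-\mu_o\sum_kq_k\widehat{\boldsymbol g}_k$. Hence, by (4) and (5),

$$
\begin{aligned}
b_{i+1}={}&b_i-2\mu_o\sum_kq_k\mathbb E\,\widehat{\boldsymbol g}_k^{\mathsf T}\widetilde{\boldsymbol w}_{k,i}
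+2\mu_o\sum_kq_k\mathbb E\,\boldsymbol g_k^{\mathsf T}(\boldsymbol w_{k,i}-\boldsymbol w_{c,i})\\
&+\mu_o^2\,\mathbb E\Big\|\sum_kq_k(\widehat{\boldsymbol g}_k-g_k^\star)\Big\|^2.
\end{aligned}
$$

By Jensen's inequality, (3) and (4), the last expectation is at most $\sum_kq_k[(e_k^2+\beta_k^2)m_k+f_k^2+\sigma_k^2]$. For $i\ge I_o$, the Cauchy–Schwarz inequality, (14) and $\sqrt t\le(t+1)/2$ give

$$
\mathbb E\,\boldsymbol g_k^{\mathsf T}(\boldsymbol w_{k,i}-\boldsymbol w_{c,i})
\le h\mu_o\frac{\mathbb E\|\boldsymbol g_k\|^2+1}{2}
\le h\mu_o\big(e_k^2m_k+f_k^2+\|g_k^\star\|^2+\tfrac12\big).
$$

Combining these bounds with (20) and (8), we obtain

$$
b_{i+1}\le b_i-(1-\alpha)V_i-2\mu_o\Delta_i+\mu_o^2\tau^2\le\alpha b_i-2\mu_o\Delta_i+\mu_o^2\tau^2. \tag{25}
$$

The argument for (24), applied to (25) from time $I_o$, yields $2\mu_oP_i-\mu_o^2\tau^2\le\alpha^{i-I_o+1}b_{I_o}$. This proves (18).

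If $V_0>0$, the coefficient of $\xi$ in (17) is positive. We can then choose $\xi$ large enough to cover both (18) and the finitely many indices $i<I_o$. ∎

## Appendix C: Proof of Corollary 1

By (23), $2\mu_o\Delta_j\le\theta V_j-V_{j+1}+\mu_o^2D$. Multiply by $\theta^{L-j}/S_L$ and sum over $0\le j\le L$. The terms in $V$ telescope, and convexity of each $J_k$ gives (19).

In case (a) of the theorem, the last assertion follows from $\alpha_0\le\alpha$ and $D\le\tau^2$. In case (b), sum (25) in the same way over $I_o\le j\le L$. The indices $j<I_o$ contribute $O(\theta^L)$. ∎

## Appendix D: Proof of Corollary 2

Strong convexity gives $J_k(w)-J_k(w^\star)\ge-\|g_k^\star\|^2/(2\eta_k)$. When $\mu_ku_k\le\eta_k/2$, recursion (23) therefore implies $V_{i+1}\le(1-\kappa\mu_o)V_i+\mu_oC$, where

$$
\kappa=\min_k\frac{r_k\eta_k}{2},\qquad C=\sum_kq_k\Big(\frac{\|g_k^\star\|^2}{\eta_k}+\frac{\eta_kv_k}{2u_k}\Big).
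$$

Here $\kappa\mu_o<1$ because $u_k\ge2\eta_k^2$, so $V_i\le\max\{V_0,C/\kappa\}$ for all $i$. By (21), there is then a constant $K$, independent of $k$, $i$ and $\mu_o$, with $\mathbb E\|\mu_k\widehat g_k(\boldsymbol w_{k,i})\|^2\le K^2\mu_o^2$.

The rest is the usual unrolling argument [3], [9]. With $\delta_{\ell k}(j)=[A^j]_{\ell k}-p_\ell$, iterating (7) gives

$$
\boldsymbol w_{k,i}-\boldsymbol w_{c,i}=\sum_\ell\delta_{\ell k}(i)\,\boldsymbol w_{\ell,0}-\sum_{j=1}^i\sum_\ell\delta_{\ell k}(j)\,\mu_\ell\widehat g_\ell(\boldsymbol w_{\ell,i-j}).
$$

The $\delta_{\ell k}(j)$ decay geometrically, so $h_1=K\max_k\sum_{j\ge1}\sum_\ell|\delta_{\ell k}(j)|$ is finite. The triangle inequality in $L^2$ now gives

$$
\limsup_{i\to\infty}\big(\mathbb E\|\boldsymbol w_{k,i}-\boldsymbol w_{c,i}\|^2\big)^{1/2}\le h_1\mu_o,
$$

and (14) follows for every $h>h_1$. ∎

## References

[1] B. Ying and A. H. Sayed, "Performance limits of stochastic sub-gradient learning, Part II: Multi-agent case," arXiv:1704.06025, 2017.

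[2] B. Ying and A. H. Sayed, "Performance limits of stochastic sub-gradient learning, Part I: Single agent case," arXiv:1511.07902.

[3] S. Sundhar Ram, A. Nedić, and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," arXiv:0811.2595, 2008.

[4] A. Olshevsky and J. N. Tsitsiklis, "On the nonexistence of quadratic Lyapunov functions for consensus algorithms," arXiv:0706.2876, 2007.

[5] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585, 2014.

[6] D. Jakovetić, D. Bajović, A. K. Sahu, and S. Kar, "Convergence rates for distributed stochastic optimization over random networks," arXiv:1803.07836, 2018.

[7] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[8] H. Wu, C. Yin, and Y. Dai, "Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods," arXiv:2612.01916, 2026.

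[9] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[11] C. D. Meyer, *Matrix Analysis and Applied Linear Algebra*, SIAM, 2000.
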